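\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hK}{\widehat{\mathcal{K}}}
\newcommand{\Fad}{\mathcal{F}_{\mathrm{ad}}}
\newcommand{\Fun}{\mathcal{F}_{\mathrm{un}}}
\newcommand{\Frel}{\mathcal{F}_{\mathrm{rel}}}
\newcommand{\Tad}{\mathcal{T}_{\mathrm{ad}}}
\newcommand{\Trel}{\mathcal{T}_{\mathrm{rel}}}
\newcommand{\Rn}{\mathcal{R}_{\mathrm{nom}}}
\newcommand{\eo}{\varepsilon_0}
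\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Price of Robustness under\\
Adversarially-Aligned Jacobian Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarially-Aligned Jacobian Regularization (AAJR) limits a policy's
sensitivity only in the directions taken by a gradient-based adversary.
Mumcu and Yilmaz showed that its \emph{Price of Robustness} is at most
that of a global Jacobian bound, without determining whether or by how
much it is smaller. We answer both questions for expressive classes of
differentiable policies and compactly supported data. The class expansion
is always strict, and for standard convex losses the price is strictly
smaller whenever the global price is positive. Our main theorem determines
the price exactly under full support: it is the price of an explicit
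pointwise constraint that does not involve the attack trajectory. When
there are at least as many state as action dimensions, this constraint is
convex in the Jacobian. Finally, for well-conditioned loss gradients, AAJR
can match a global budget larger by a factor of the order of the fourth
root of the dimension, and no more. We find the optimal constant.
\end{abstract}

\section{Introduction}

Agents that act in shared environments must tolerate hostile shifts of the
state they observe, and minimax training is the usual way to prepare them
\cite{madry}. Bounding the policy's Jacobian by a budget $\gamma$ limits the
harm that a shift can do. It also excludes accurate policies, and the
resulting excess risk $\cT(\gamma)$ is a \emph{Price of Robustness}
\cite{bertsimas,my}.

Mumcu and Yilmaz \cite{my} proposed imposing the budget only along the
ascent directions of the inner maximization. Their Theorem~1 places the
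globally constrained class $\cF_\gamma$ inside the resulting class
$\Fad(\gamma)$, and asserts strict inclusion when the ascent directions lie
in a proper subspace. Their Corollary~1 deduces
$\Tad(\gamma)\le\cT(\gamma)$ for the corresponding prices.

A larger class need not contain a better policy, so this leaves the benefit
undetermined. The difficulty is that the ascent directions depend on the
policy: increasing sensitivity in an unused direction can attract the
adversary to it. The resulting constraint is in general nonconvex, and
lowering one singular value of an admissible Jacobian can make it
inadmissible.

We show that this last effect costs nothing in risk. If a policy's Jacobian
is everywhere an admissible matrix times a contraction, then an arbitrarily
small change in its actions makes the policy admissible. This leads to an
exact formula for the price.

With $d$ state dimensions and $m$ action dimensions, and under the
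assumptions of Section~\ref{sec:assumptions}, we contribute the following.
\begin{itemize}
\item \textbf{Strict Expansion and Strictly Lower Price:}
$\cF_\gamma\subsetneq\Fad(\gamma)$ holds with no hypothesis on the ascent
directions. For convex losses that are Lipschitz or coercive,
$\Tad(\gamma)<\cT(\gamma)$ if and only if $\cT(\gamma)>0$
(Theorem~\ref{thm:strict}).

\item \textbf{Exact Price via Relaxation:}
Our main result bounds $\Tad(\gamma)$ by the price $\Trel(\gamma)$ of an
explicit relaxed class, with equality under full support
(Theorem~\ref{thm:exact}). The policies that achieve this satisfy a
robustness certificate against all perturbations.

\item \textbf{Sharp Size of the Gain:}
Under full support, if the loss gradients have a second-moment matrix of
condition number at most $\kappa$, the budget gain is at most
\[
\rho=\sqrt{\tfrac12\Big(1+\sqrt{1+\kappa(\min(d,m)-1)}\Big)},
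\]
up to a term that vanishes with the normalization constant $\eo$. A linear
policy attains $\rho$ for all $d$, $m$ and $\kappa$
(Theorem~\ref{thm:sharp}).
\end{itemize}

\section{Preliminaries}

We use the framework of \cite{my}.

\subsection{Notation and Nominal Objective}
A policy $\pi:\R^d\to\R^m$ maps states to actions. The state $s$ and the
peer context $a$ are drawn from $\cD$, and action $z$ incurs loss
$\cL(z,a)$. We write
\[
\Rn(\pi)=\mathbb{E}_{(s,a)\sim\cD}\,\cL(\pi(s),a),
\qquad w(z,a)=\nabla_z\cL(z,a).
\]
The Jacobian of a map $f$ is $J_f$. Vectors carry the Euclidean norm and
matrices the spectral norm, $\preceq$ is the semidefinite order, and
$\Pi_Y$ is the Euclidean projection onto a closed convex set $Y$.

\subsection{Adversarial Ascent Trajectories}
Fix a perturbation set $\Delta$, a step size $\eta>0$, a number of steps
$K\ge1$ and a constant $\eo>0$. Starting from $\delta_0=0$, projected
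gradient ascent produces
\begin{equation}\label{eq:pga}
g_t=J_\pi(s+\delta_t)^\top w(\pi(s+\delta_t),a),\qquad
\delta_{t+1}=\Pi_\Delta(\delta_t+\eta g_t),\qquad
u_t=\frac{g_t}{\|g_t\|+\eo}.
\end{equation}

\section{Problem Formulation}

\subsection{Constrained Classes and Their Prices}
For a policy class $\cF$, a state space $\cS$ and a budget $\gamma>0$, let
\begin{align*}
\cF_\gamma&=\{\pi\in\cF:\|J_\pi(x)\|\le\gamma\text{ for all }x\in\cS\},\\
\Fad(\gamma)&=\{\pi\in\cF:\|J_\pi(s+\delta_t)u_t\|\le\gamma
 \text{ for }0\le t<K\text{ and $\cD$-a.e. }(s,a)\}.
\end{align*}
The price of a class $\mathcal G$ is $\inf_{\mathcal G}\Rn-\inf_{\cF}\Rn$.
The prices of these two classes are $\cT(\gamma)$ and $\Tad(\gamma)$.

\subsection{A Subspace Condition Does Not Suffice}\label{sec:counter}
Strict expansion needs hypotheses on the data and on $\cF$ that are not
stated in \cite{my}. Take $d=m=2$, $\cS=\R^2$, $(s,a)$ standard Gaussian in
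$\R^4$, and $\cL(z,a)=\frac12\|z-a\|^2$. Let $\cF$ be any class of $C^1$
policies and let $\pi\in\Fad(\gamma)$. By continuity, the constraint at
$t=0$ holds for all $(s,a)$. Thus $J=J_\pi(s)$ satisfies
\[
\|JJ^\top w\|\le\gamma(\|J^\top w\|+\eo)\qquad\text{for every }w\in\R^2.
\]
Sending $w$ to infinity along a top left singular vector gives
$\|J\|\le\gamma$. Hence $\Fad(\gamma)=\cF_\gamma$. This holds even if $\cF$
consists of the policies depending only on the first coordinate, whose
ascent directions all lie on one line.

\subsection{Standing Assumptions}\label{sec:assumptions}

\begin{assumption}[Compact data]
$\cD$ is a Borel probability measure on $X\times A$, where $X\subset\R^d$
is compact and convex with nonempty interior, and $A$ is a compact metric
space. The sets $\Delta\ni0$ and $\cS\supseteq X+\Delta$ are compact and
convex.
\end{assumption}

\begin{assumption}[Loss regularity]
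$\cL$ is bounded below, and $\cL$ and $w$ are continuous on $\R^m\times A$.
\end{assumption}

\begin{assumption}[Expressive policy class]\label{as:dense}
$\cF\subseteq C^1(\R^d,\R^m)$, and every $C^1$ map can be approximated by
members of $\cF$ uniformly on $\cS$, together with its Jacobian.
\end{assumption}

Assumption~\ref{as:dense} holds for one-hidden-layer networks of
unrestricted width with a nonpolynomial $C^1$ activation
\cite[Theorem~4.1]{pinkus}. Note that $\Rn$ is continuous under uniform
convergence on $X$.

We say that $\cD$ has \emph{full support} if its support is $X\times A$.
An example is classification in which the states have positive density on
$X$ and every label has positive conditional probability. We assume full
support only where we say so.

\section{A Pointwise Relaxation of the Directional Constraint}

\subsection{Admissible Jacobians}
For an action $z$ and an $m\times m$ matrix $M\succeq0$, put
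\[
H(z,M)=\max_{a\in A}\Big(\|Mw\|-\gamma\sqrt{w^\top Mw}\Big),
\qquad w=w(z,a).
\]
The function $H$ is jointly continuous, convex in $M$, and zero at $M=0$.
Therefore
\begin{equation}\label{eq:star}
H(z,tM)\le tH(z,M)\qquad(0\le t\le1).
\end{equation}
Define the admissible set and its relaxation by
\begin{align*}
\cK(z)&=\{G\in\R^{m\times d}:H(z,GG^\top)\le\gamma\eo\},\\
\hK(z)&=\{GT:G\in\cK(z),\ T\in\R^{d\times d},\ \|T\|\le1\}.
\end{align*}
They give two policy classes, neither of which refers to a trajectory:
\begin{align*}
\Fun(\gamma)&=\{\pi\in\cF:J_\pi(x)\in\cK(\pi(x))\text{ for all }x\in\cS\},\\
\Frel(\gamma)&=\{\pi\in C^1(\R^d,\R^m):J_\pi(x)\in\hK(\pi(x))
 \text{ for all }x\in X\}.
\end{align*}
Let $\Trel(\gamma)$ be the price of $\Frel(\gamma)$.

\begin{proposition}[Pointwise and trajectory constraints]\label{prop:point}
We have $\cF_\gamma\subseteq\Fun(\gamma)\subseteq\Fad(\gamma)$. Under full
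support, every $\pi\in\Fad(\gamma)$ satisfies $J_\pi(x)\in\cK(\pi(x))$ for
all $x\in X$, and so belongs to $\Frel(\gamma)$.
\end{proposition}

\begin{proof}
With $u=J^\top w/(\|J^\top w\|+\eo)$, the condition $J\in\cK(z)$ says
exactly that $\|Ju\|\le\gamma$ for every $a\in A$. The inclusions follow
because $\|u\|\le1$ and $s+\delta_t\in\cS$. The set of $(s,a)$ satisfying
the constraint at $t=0$ is closed. If it has full measure, it contains the
support of $\cD$.
\end{proof}

\begin{proposition}[Convex description]\label{prop:convex}
Let $d\ge m$. Then $J\in\hK(z)$ if and only if there is an
$M\succeq JJ^\top$ with $H(z,M)\le\gamma\eo$. Moreover, $\hK(z)$ is the
convex hull of $\cK(z)$.
\end{proposition}

\begin{proof}
If $J=GT$, take $M=GG^\top$. Conversely, given $M$, put
$G=[M^{1/2}\ \ 0]\in\cK(z)$. Since $\|J^\top v\|\le\|G^\top v\|$ for all
$v$, the rule $G^\top v\mapsto J^\top v$ defines a contraction on the range
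of $G^\top$. Extend it by zero on the orthogonal complement and call it
$T^\top$. Then $J=GT$. (This is Douglas's factorization \cite{douglas}.)

The condition $M\succeq JJ^\top$ is the linear matrix inequality
$\left(\begin{smallmatrix}M&J\\J^\top&I\end{smallmatrix}\right)\succeq0$,
so $\hK(z)$ is convex. It contains $\cK(z)$. It lies in the convex hull of
$\cK(z)$ because every contraction is a convex combination of orthogonal
matrices, and right multiplication by these preserves $\cK(z)$.
\end{proof}

\subsection{Robustness Implications}

\begin{proposition}[Certificate]\label{prop:cert}
If $G\in\cK(z)$, then $\|G^\top w\|\le\gamma\|w\|+\eo$ for every
$w=w(z,a)$. Consequently, if $\|w\|\le\Lambda$ everywhere, every
$\pi\in\Fun(\gamma)$ satisfies
\[
\cL(\pi(s+\delta),a)\le\cL(\pi(s),a)+(\gamma\Lambda+\eo)\|\delta\|
\qquad(s\in X,\ a\in A,\ \delta\in\Delta).
\]
\end{proposition}

\begin{proof}
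Let $q=\|G^\top w\|$. Then
$q^2\le\|w\|\,\|GG^\top w\|\le\gamma\|w\|(q+\eo)$, so
$q-\eo\le q^2/(q+\eo)\le\gamma\|w\|$. Integrate along the segment from $s$
to $s+\delta$.
\end{proof}

The usual certificate for $\cF_\gamma$ has slope $\gamma\Lambda$. Every
upper bound on $\Tad$ in the next section is proved with policies in
$\Fun(\gamma)$. Those gains therefore do not come from masking gradients
\cite{athalye}.

\section{Theoretical Guarantees}

We first prove strictness. We then develop an approximation lemma and use
it to determine the price. Last, we find the largest possible gain.

\subsection{Expressivity: Strict Expansion and Strictly Lower Price}

\begin{theorem}[Strict improvement]\label{thm:strict}
For every $\gamma>0$, we have $\cF_\gamma\subsetneq\Fad(\gamma)$. Suppose
also that $\cL$ is convex in $z$, and that either $w$ is bounded or
$\min_a\cL(z,a)\to\infty$ as $\|z\|\to\infty$. Then
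\[
\Tad(\gamma)<\cT(\gamma)\quad\Longleftrightarrow\quad\cT(\gamma)>0.
\]
\end{theorem}

\begin{proof}
\textbf{Slack.}
Given $\Lambda>0$, choose $\Gamma_\Lambda>\gamma$ so close to $\gamma$ that
$\Gamma_\Lambda^2\Lambda/(\Gamma_\Lambda\Lambda+\eo)\le\gamma$. Since
$q\mapsto q/(q+\eo)$ is increasing and $\|Ju\|\le\|J\|\|u\|$,
\begin{equation}\label{eq:slack}
\|J\|\le\Gamma_\Lambda\ \text{ and }\ \max_a\|w(z,a)\|\le\Lambda
\quad\Longrightarrow\quad J\in\cK(z).
\end{equation}

\textbf{Strict inclusion.}
Let $f(x)=\gamma x_1e_1$, and let $\Lambda$ bound $\|w\|$ at actions within
distance $1$ of $f(\cS)$. Fix a small $\tau>0$. A sufficiently good
approximation $\pi\in\cF$ of $(1+\tau)f$ satisfies $\|\pi-f\|\le1$ and
$\gamma<\|J_\pi\|<\Gamma_\Lambda$ on $\cS$. By \eqref{eq:slack},
$\pi\in\Fun(\gamma)\setminus\cF_\gamma$.

\textbf{Strict price.}
The forward implication holds because $\Tad\ge0$. Suppose $\cT(\gamma)>0$.
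Put $R=\inf_{\cF_\gamma}\Rn$, take a minimizing sequence
$\pi_n\in\cF_\gamma$, and take $\pi^\circ\in\cF$ with $\Rn(\pi^\circ)<R$.
In the coercive case the $\pi_n$ are uniformly bounded on $\cS$, since they
are $\gamma$-Lipschitz there and have bounded risk. In either case, a
single $\Lambda$ bounds $\|w\|$ within distance $1$ of all segments
$[\pi_n(x),\pi^\circ(x)]$ with $x\in\cS$.

Fix $\tau\in(0,1)$ with
$(1-\tau)\gamma+\tau\max_{\cS}\|J_{\pi^\circ}\|<\Gamma_\Lambda$. By
\eqref{eq:slack}, all sufficiently good approximations in $\cF$ of
$(1-\tau)\pi_n+\tau\pi^\circ$ lie in $\Fun(\gamma)$. Using convexity and
letting $n\to\infty$ gives
$\inf_{\Fad(\gamma)}\Rn\le(1-\tau)R+\tau\Rn(\pi^\circ)<R$.
\end{proof}

This argument uses the slack created by $\eo$ in \eqref{eq:pga}, so its
margin may vanish as $\eo\to0$. The results below capture the whole gain,
including the part that persists in this limit.

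\subsection{Approximation: Removing the Contraction Factor}

Let $\cC=\{tO:0\le t\le1,\ O\in\R^{d\times d}\text{ orthogonal}\}$. This
compact set contains $0$ and is closed under products. By \eqref{eq:star},
right multiplication by $\cC$ preserves $\cK(z)$. We therefore want to
replace the contraction $T$ in $GT$ by a member of $\cC$.

Fine folding does this, but it creates creases, and smoothing a crease can
violate the constraint. We deal with creases by a nearly conformal change
of variables whose derivative is tiny along them. Its building block is a
corrugation in the manner of Nash and Kuiper \cite{nash,kuiper}.

A \emph{sheet} is a compact subset of $\{\ell=0\}$, where $\ell:\R^d\to\R$
is smooth with nowhere vanishing gradient. Smooth diffeomorphisms of $\R^d$
map sheets to sheets. In this subsection, constants in $O(\cdot)$ depend
only on $d$.

\begin{lemma}[Stretching a sheet]\label{lem:stretch}
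Let $\alpha>0$ be sufficiently small in terms of $d$. For every sheet $Z$,
open set $U\supseteq Z$ and $\tau>0$, there is a smooth diffeomorphism
$\psi$ of $\R^d$, equal to the identity off a compact subset of $U$, such
that $\|\psi(x)-x\|\le\tau$ and $J_\psi=I+O(\alpha)$ everywhere, and
\begin{equation}\label{eq:stretch}
J_\psi^\top J_\psi=(1+\alpha^2)I+O(\alpha^3)
\quad\text{on a neighborhood of }Z.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{One direction.}
Fix a unit vector $\xi$. Let $\nu=\nabla\ell/\|\nabla\ell\|$, and let
$\chi$ be a smooth cutoff with values in $[0,1]$, compactly supported in
$U$ and equal to $1$ on $Z$. For frequencies $\omega,\omega'>0$, put
\[
\phi=\omega\,\xi^\top x,\qquad q=\sqrt2\,\alpha\cos\phi,\qquad
b=(\xi^\top\nu)\xi-\tfrac12\nu,
\]
\[
h=\frac{\chi}{\omega}\Big(\sqrt2\,\alpha\sin\phi\;\nu
   -\frac{\alpha^2}{4}\sin2\phi\;\xi\Big)
  +\frac{\chi\sin(\omega'\ell)}{\omega'\|\nabla\ell\|}\,(q^2b-q\xi).
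\]
Differentiating gives
\[
J_h=\chi\Big(q\nu-\frac{\alpha^2}{2}\cos2\phi\;\xi\Big)\xi^\top
    +\chi\cos(\omega'\ell)\,(q^2b-q\xi)\nu^\top+E.
\]
Here $\|E\|\le c/\omega+c'/\omega'$, where $c$ is independent of both
frequencies and $c'$ is independent of $\omega'$. Choose $\omega$ large and
then $\omega'$ large, so that $\|E\|\le\alpha^3$ and $\|h\|\le\tau/d$
everywhere. Then $J_h=O(\alpha)$. For small $\alpha$ we have
$\|J_h\|\le\frac12$, so $x\mapsto x+h(x)$ is a diffeomorphism.

Let $W=\nu\xi^\top-\xi\nu^\top$. On $Z$ we have
\[
J_h=qW+q^2b\nu^\top-\tfrac{\alpha^2}{2}\cos2\phi\;\xi\xi^\top+E.
\]
The matrix $W$ is skew-symmetric, and direct expansion gives
$W^\top W+b\nu^\top+\nu b^\top=\xi\xi^\top$. Hence, on $Z$,
\[
(I+J_h)^\top(I+J_h)
=I+(q^2-\alpha^2\cos2\phi)\,\xi\xi^\top+O(\alpha^3)
=I+\alpha^2\xi\xi^\top+O(\alpha^3).
\]

\textbf{All directions.}
Apply this construction with $\xi=e_1,\dots,e_d$ in turn, each time to the
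current image of $Z$, and let $\psi$ be the composition. Each map preserves
$U$. Each Jacobian factor is $I+O(\alpha)$, so the terms
$\alpha^2e_je_j^\top$ add, up to an error $O(\alpha^3)$. This proves
\eqref{eq:stretch} on $Z$. By continuity it holds near $Z$ with twice the
constant.
\end{proof}

\begin{lemma}[Flattening creases]\label{lem:flat}
Let $Z$ be a finite union of sheets and let $\sigma>0$. There are a smooth
diffeomorphism $\Phi$ of $\R^d$ and an open set $N\supseteq Z$ such that,
for all $x$,
\[
\|\Phi(x)-x\|\le\sigma,\qquad \dist(J_\Phi(x),\cC)\le\sigma,\qquad
\|J_\Phi(x)\|<\sigma\ \text{ if }\Phi(x)\in N.
\]
\end{lemma}

\begin{proof}
It suffices to prove the last bound when $\Phi(x)\in Z$, because we can
then take $N=\Phi(\{\|J_\Phi\|<\sigma\})$.

\textbf{One sheet.}
Let $n=\lceil\alpha^{-5/2}\rceil$, $Z_0=Z$ and $U_1=\R^d$. For
$k=1,\dots,n$, obtain $\psi_k$ from Lemma~\ref{lem:stretch} applied to
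$Z_{k-1}$, $U_k$ and $\tau=\sigma/n$. Let $V_k$ be an open set with
$Z_{k-1}\subseteq V_k\subseteq U_k$ on which \eqref{eq:stretch} holds. Put
$Z_k=\psi_k(Z_{k-1})$ and $U_{k+1}=\psi_k(V_k)$. Since $\psi_k$ preserves
$U_k$, the sets $U_k$ decrease. Let $\Psi=\psi_n\circ\dots\circ\psi_1$.

Given $x_0$, put $x_k=\psi_k(x_{k-1})$. Let $j\in\{0,\dots,n\}$ be maximal
such that $x_{k-1}\in V_k$ for all $k\le j$. If $x_0\in Z$, then $j=n$. If
$j<n$, then $x_{j+1}\notin U_{j+2}$, so every $\psi_k$ with $k\ge j+2$ is
the identity near $x_{j+1}$. Thus $J_\Psi(x_0)$ is a product of $j$ factors
satisfying \eqref{eq:stretch} and at most one further factor $I+O(\alpha)$.
All its singular values are therefore
\[
(1+\alpha^2)^{j/2}\exp\big(O(n\alpha^3+\alpha)\big)
=(1+\alpha^2)^{j/2}\big(1+O(\sqrt\alpha)\big).
\]
Let $\Phi=\Psi^{-1}$, which moves points by at most $\sigma$. All singular
values of $J_\Phi(\Psi(x_0))$ equal $t(1+O(\sqrt\alpha))$, where
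$t=(1+\alpha^2)^{-j/2}\le1$. Hence $\dist(J_\Phi,\cC)=O(\sqrt\alpha)$. For
$x_0\in Z$ we have $t=(1+\alpha^2)^{-n/2}$, which tends to $0$ with
$\alpha$. Take $\alpha$ small.

\textbf{Several sheets.}
Argue by induction. Write $Z=Z'\cup Z''$, where $Z''$ is a sheet. Obtain
$\Phi'$ for $Z'$ and then $\Phi''$ for the sheet $(\Phi')^{-1}(Z'')$, both
with tolerance $\sigma'$. The map $\Phi=\Phi'\circ\Phi''$ moves points by at
most $2\sigma'$, and its Jacobian is within $\sigma'(2+\sigma')$ of $\cC$.
If $\Phi(x)\in Z$, one of its two Jacobian factors has norm below $\sigma'$
and the other has norm at most $1+\sigma'$. Take $\sigma'$ small.
\end{proof}

\begin{lemma}[Differentiable approximation]\label{lem:approx}
Let $\Omega\subseteq\R^m\times\R^{m\times d}$ be open and contain
$\R^m\times\{0\}$. Suppose that $(z,GP)\in\Omega$ whenever $(z,G)\in\Omega$
and $P\in\cC$. Let $f\in C^1(\R^d,\R^m)$ satisfy
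\[
J_f(y)=G_yT_y,\qquad (f(y),G_y)\in\Omega,\qquad\|T_y\|\le1
\qquad\text{for every }y\in\cS,
\]
with no regularity assumed of $y\mapsto(G_y,T_y)$. Then $f$ is a uniform
limit on $\cS$ of $C^1$ maps $\tilde f$ with
$(\tilde f(x),J_{\tilde f}(x))\in\Omega$ for all $x\in\cS$.
\end{lemma}

\begin{proof}
\textbf{Linear maps.}
We claim that for any $G\in\R^{m\times d}$, contraction $T$, compact $Q$
and $\tau>0$, some smooth $F$ satisfies
\begin{equation}\label{eq:linear}
\|F(x)-GTx\|\le\tau,\qquad \dist(J_F(x),G\cC)\le\tau\qquad(x\in Q).
\end{equation}
Write $T=R\diag(t_j)V^\top$ with $R,V$ orthogonal and $0\le t_j\le1$. For
$\sigma\in(0,1)$, choose continuous piecewise linear functions $\zeta_j$
with slopes $\pm1$, locally finitely many corners, and
$|\zeta_j(v)-t_jv|\le\sigma$ on $\R$. Let $Q'$ be a closed ball containing
the $1$-neighborhood of $Q$. The points $y\in Q'$ for which some
$(V^\top y)_j$ is a corner of $\zeta_j$ form a finite union of sheets. Take
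$\Phi$ and $N$ from Lemma~\ref{lem:flat} for this set.

On the compact set $Q'\setminus N$, each $(V^\top y)_j$ stays a positive
distance from the corners of $\zeta_j$. Mollify $\zeta_j$ at a scale below
both this distance and $\sigma$, obtaining $\tilde\zeta_j$. Put
$\Xi(y)=R\,\big(\tilde\zeta_j((V^\top y)_j)\big)_{j=1}^d$. Then
$\|\Xi(y)-Ty\|\le2\sqrt d\,\sigma$ and $\|J_\Xi\|\le1$ everywhere, and
$J_\Xi$ is orthogonal on $Q'\setminus N$.

For $x\in Q$, the matrix $J_\Xi(\Phi(x))J_\Phi(x)$ is within $\sigma$ of
$\cC$. Indeed, it has norm below $\sigma$ if $\Phi(x)\in N$, and otherwise
its first factor is orthogonal. So $F=G\,(\Xi\circ\Phi)$ satisfies
\eqref{eq:linear} for small $\sigma$.

\textbf{Localization.}
For $y\in\cS$, the compact set $\{f(y)\}\times G_y\cC$ lies in $\Omega$.
Choose $\epsilon_y>0$ such that
\[
\Omega_y=\{(z,J):\|z-f(y)\|\le2\epsilon_y,\
\dist(J,G_y\cC)\le2\epsilon_y\}\subseteq\Omega.
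\]
Choose an open ball around $y$ on which $f$ and $J_f$ are within
$\epsilon_y$ of their values at $y$. These balls cover $\cS$. Fix a cubical
grid so fine that each of the finitely many closed cubes $Q_i$ meeting
$\cS$ lies in one such ball, with center $y_i$. The union $Y$ of these
cubes is a neighborhood of $\cS$. Put
\[
C_0=\max_Y(\|f\|+\|J_f\|)+2\max_i\|G_{y_i}\|+1.
\]
By compactness and the hypotheses on $\Omega$, every sufficiently small
$\sigma\in(0,1)$ has these properties:
\begin{enumerate}
\item[(a)] the closed $\sigma$-neighborhood of $\cS$ lies in $Y$;
\item[(b)] $(z,JP)\in\Omega$ if $(z,J)\in\bigcup_i\Omega_{y_i}$ and
$\dist(P,\cC)\le\sigma$;
\item[(c)] $(z,JP)\in\Omega$ if $\|z\|,\|J\|\le C_0$ and $\|P\|\le\sigma$.
\end{enumerate}

\textbf{Gluing.}
Apply Lemma~\ref{lem:flat} anew, to $\bigcup_i\partial Q_i$ with such a
$\sigma$, obtaining $\Phi$ and $N$. Choose smooth cutoffs $\chi_i$ with
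values in $[0,1]$, supported in the interior of $Q_i$ and equal to $1$ near
$Q_i\setminus N$. Then choose $\tau_i>0$ with
\[
\tau_i(1+\max\|\nabla\chi_i\|)\le\min(\sigma,\epsilon_{y_i}).
\]
Let $F_i$ satisfy \eqref{eq:linear} for $G_{y_i},T_{y_i},Q_i,\tau_i$, and
set
\[
f_1(x)=f(x)+\sum_i\chi_i(x)\big(F_i(x)-J_f(y_i)x\big).
\]
On $Q_i$ we have $\|f_1-f\|\le\tau_i$ and
$\|J_{f_1}\|\le\|J_f\|+2\|G_{y_i}\|+\sigma$. Hence
$\|f_1\|,\|J_{f_1}\|\le C_0$ on $Y$. On $Q_i\setminus N$ we have
$J_{f_1}=J_{F_i}+J_f-J_f(y_i)$, so $(f_1,J_{f_1})\in\Omega_{y_i}$ there.

Put $\tilde f=f_1\circ\Phi$ and let $x\in\cS$. By (a), $\Phi(x)\in Y$. Then
$(\tilde f(x),J_{\tilde f}(x))\in\Omega$, by (b) if $\Phi(x)\notin N$ and by
(c) if $\Phi(x)\in N$. Finally, $\|\tilde f-f\|\le(1+C_0)\sigma$ on $\cS$,
and $C_0$ does not depend on $\sigma$.
\end{proof}

\subsection{Main Result: The Exact Price of Robustness}

\begin{theorem}[Exact price]\label{thm:exact}
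For all $d,m\ge1$ and $\gamma>0$:
\begin{enumerate}
\item \textbf{Attainability:}
Every $\pi\in\Frel(\gamma)$ is a uniform limit on $X$ of policies in
$\Fun(\gamma)\subseteq\Fad(\gamma)$. Consequently,
$\Tad(\gamma)\le\Trel(\gamma)\le\cT(\gamma)$.

\item \textbf{Exactness:}
Under full support,
\[
\Tad(\gamma)=\Trel(\gamma).
\]
In particular, $\Tad(\gamma)$ does not depend on $K$, $\eta$ or $\Delta$.

\item \textbf{Closure:}
Assume full support, $d\ge m$, and that $\{w(z,a):a\in A\}$ spans $\R^m$
for every $z$. Then a $C^1$ map is a uniform limit on $X$ of policies in
$\Fad(\gamma)$ if and only if it belongs to $\Frel(\gamma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Attainability.}
Fix $x_*\in X$. For $\tau\in(0,1)$, let $\varphi_\tau$ be a smooth
probability density supported in the ball of radius $\tau$ about $0$, and
put $p_\tau=\tau x_*+(1-\tau)\,\Pi_X*\varphi_\tau$. Since $X$ is convex and
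$\Pi_X$ is $1$-Lipschitz, the smooth map $p_\tau$ satisfies
\begin{equation}\label{eq:retract}
p_\tau(\R^d)\subseteq X,\qquad\|J_{p_\tau}\|\le1-\tau,\qquad
\max_{x\in X}\|p_\tau(x)-x\|\to0\quad(\tau\to0).
\end{equation}
Let $\Omega=\{(z,G):H(z,GG^\top)<\gamma\eo\}$. By continuity of $H$ and
\eqref{eq:star}, it satisfies the hypotheses of Lemma~\ref{lem:approx}.

Let $f=\pi\circ p_\tau$ and $y\in\cS$. Write $J_\pi(p_\tau(y))=GT$ with
$G\in\cK(f(y))$ and $\|T\|\le1$. Then
\[
J_f(y)=\big((1-\tau)G\big)\,\big(TJ_{p_\tau}(y)/(1-\tau)\big).
\]
The second factor is a contraction, and $(f(y),(1-\tau)G)\in\Omega$ by
\eqref{eq:star}. Lemma~\ref{lem:approx} gives maps $\tilde f$ arbitrarily
close to $f$ for which $(\tilde f,J_{\tilde f})(\cS)$ is a compact subset of
the open set $\Omega$. By Assumption~\ref{as:dense}, we may take
$\tilde f\in\cF$, and then $\tilde f\in\Fun(\gamma)$. Let $\tau\to0$. The
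inequalities follow from continuity of $\Rn$ and from
$\cF_\gamma\subseteq\Frel(\gamma)$.

\textbf{Exactness.}
Proposition~\ref{prop:point} gives $\Fad(\gamma)\subseteq\Frel(\gamma)$,
and hence $\Tad(\gamma)\ge\Trel(\gamma)$.

\textbf{Closure.}
One direction is part 1. For the other, let $\pi_n\in\Fad(\gamma)$ converge
uniformly on $X$ to a $C^1$ map $\pi$. For $z$ in a compact set, spanning
and compactness give $\max_a\|G^\top w(z,a)\|\ge c\|G\|$ for some $c>0$ and
all $G$. By Proposition~\ref{prop:cert}, the sets $\cK(z)$ are uniformly
bounded for such $z$. By Proposition~\ref{prop:point}, the matrices
$M_n=J_{\pi_n}J_{\pi_n}^\top$ are therefore uniformly bounded on $X$, and
they satisfy $H(\pi_n,M_n)\le\gamma\eo$.

Let $x$ be an interior point of $X$, and let a bar denote the average over a
small ball around $x$. Jensen's inequality gives
$\bar J_{\pi_n}\bar J_{\pi_n}^\top\preceq\bar M_n$. The divergence theorem
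gives $\bar J_{\pi_n}\to\bar J_\pi$. Since $H$ is convex in $M$ and
uniformly continuous on compact sets,
\[
H(\pi(x),\bar M_n)\le\gamma\eo+o(1)
\]
as first $n\to\infty$ and then the radius tends to $0$. Taking subsequential
limits in that order yields $M\succeq J_\pi(x)J_\pi(x)^\top$ with
$H(\pi(x),M)\le\gamma\eo$. These matrices $M$ are bounded uniformly in $x$,
so a further limit covers boundary points. Apply
Proposition~\ref{prop:convex}.
\end{proof}

The theorem turns misalignment between the Jacobian and the loss gradients
into a larger budget, by a factor that does not depend on $\eo$.

\begin{corollary}[Budget gain from misalignment]\label{cor:gain}
Let $d\ge m$, $0<\theta\le1$ and $\Gamma=\gamma\sqrt{(1+1/\theta)/2}$.
Suppose that a $C^1$ map $\pi$ satisfies
\[
\|J_\pi(x)\|\le\Gamma,\qquad
\|J_\pi(x)^\top w\|\le\theta\Gamma\|w\|
\]
for all $x\in X$, $a\in A$ and $w=w(\pi(x),a)$. Then
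$\inf_{\Fad(\gamma)}\Rn\le\Rn(\pi)$.
\end{corollary}

\begin{proof}
Put $B=J_\pi J_\pi^\top/\Gamma^2$, so that $0\preceq B\preceq I$ and
$\|Bw\|\le\theta\|w\|$. The matrix $M=\frac{\gamma^2}{2}(I+B/\theta)$
satisfies $M\succeq\Gamma^2B=J_\pi J_\pi^\top$ and
\[
\|Mw\|^2-\gamma^2w^\top Mw
=\frac{\gamma^4}{4}\Big(\frac{\|Bw\|^2}{\theta^2}-\|w\|^2\Big)\le0.
\]
So $\pi\in\Frel(\gamma)$ by Proposition~\ref{prop:convex}, and
Theorem~\ref{thm:exact} applies.
\end{proof}

The map $\pi$ itself need not be admissible. If its Jacobian has rank one,
then $\|J_\pi u_t\|=\|J_\pi\|\|u_t\|$, which can be close to $\Gamma$.

\paragraph{Example: cross-entropy with interchangeable labels.}
Let $A=\{1,\dots,m\}$, $d\ge m$ and $\cL(z,a)=\log\sum_je^{z_j}-z_a$.
Suppose the labels split into blocks of size at least $b\ge2$, and labels
in the same block have equal conditional probability. Then, for all
$\gamma,\eo>0$,
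\begin{equation}\label{eq:ce}
\Tad(\gamma)\le\cT(\Gamma),\qquad
\Gamma=\gamma\sqrt{\tfrac12\big(1+\sqrt{(b+1)/2}\,\big)}>\gamma.
\end{equation}
To prove this, let $P$ be the orthogonal projection that averages
coordinates within blocks, and let $\pi\in\cF_\Gamma$. Permutations within
blocks preserve the risk, so convexity gives $\Rn(P\pi)\le\Rn(\pi)$. At an
action of $P\pi$ we have $w=p-e_a$, where $p$ is a probability vector that
is constant on blocks. Summing over blocks $B$,
\[
\|Pw\|^2=\sum_B\frac{(p(B)-\mathbf 1_{a\in B})^2}{|B|}\le\frac2b,
\qquad\|w-Pw\|^2\ge1-\frac1b.
\]
Thus $\|Pw\|\le\theta\|w\|$ with $\theta^2=2/(b+1)$.
Corollary~\ref{cor:gain} applied to $P\pi$ gives \eqref{eq:ce}.

\subsection{Sharpness: A Fourth-Root Law for the Gain}

For $\kappa\ge1$ and $\beta>0$, call the loss \emph{$(\kappa,\beta)$-spread}
if for every $z$ there is a probability measure $\mu_z$ on $A$ such that
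$\Sigma_z=\int w(z,a)w(z,a)^\top d\mu_z(a)$ has least eigenvalue at least
$\beta^2$ and condition number at most $\kappa$. Put
\[
r=\min(d,m),\qquad
\rho=\sqrt{\tfrac12\big(1+\sqrt{1+\kappa(r-1)}\,\big)}.
\]
Thus $\rho\ge1$ and $\rho^2(\rho^2-1)=\kappa(r-1)/4$.

\begin{theorem}[Optimal comparison with global constraints]\label{thm:sharp}
For all $d,m\ge1$, $\kappa\ge1$ and $\gamma>0$:
\begin{enumerate}
\item \textbf{Limit on the gain:}
If $\cD$ has full support and the loss is $(\kappa,\beta)$-spread, then
every $\pi\in\Fad(\gamma)$ has $\|J_\pi\|\le\rho(\gamma+\eo/\beta)$ on $X$,
and
\[
\cT\big(\rho(\gamma+\eo/\beta)\big)\le\Tad(\gamma).
\]
\item \textbf{Attainment:}
There are a smooth, convex, Lipschitz, $(\kappa,\frac12)$-spread loss and a
distribution with full support such that $\Tad(\gamma)=0$ for every
$\eo>0$, while $\cT(\Gamma)>0$ for every $0<\Gamma<\rho\gamma$.
\end{enumerate}
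Hence no smaller constant can replace $\rho$ in part 1.
\end{theorem}

\begin{proof}
\textbf{Limit on the gain.}
Fix $x\in X$. Let $M=J_\pi(x)J_\pi(x)^\top$ have eigenvalues
$\lambda_1\ge\dots\ge\lambda_m$, of which at most $r$ are nonzero. Put
$\Sigma=\Sigma_{\pi(x)}$ and $\gamma_1=\gamma+\eo/\beta$. We may assume
$\lambda_1\ge\gamma_1^2$, since otherwise the Jacobian bound holds at $x$.
Then $\operatorname{tr}(M\Sigma)\ge\gamma^2\beta^2$.

By Proposition~\ref{prop:point}, $\|Mw\|\le\gamma\sqrt{w^\top Mw}+\gamma\eo$
for every $a$. Taking $L^2(\mu_{\pi(x)})$ norms gives
\[
\sqrt{\operatorname{tr}(M^2\Sigma)}
\le\gamma\sqrt{\operatorname{tr}(M\Sigma)}+\gamma\eo
\le\gamma_1\sqrt{\operatorname{tr}(M\Sigma)}.
\]
In an orthonormal eigenbasis of $M$, this reads
$\sum_{i\le r}\lambda_i(\lambda_i-\gamma_1^2)\Sigma_{ii}\le0$. We have
$\lambda_i(\lambda_i-\gamma_1^2)\ge-\gamma_1^4/4$ and
$\Sigma_{ii}\le\kappa\Sigma_{11}$. Therefore
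\[
\lambda_1(\lambda_1-\gamma_1^2)\le\kappa(r-1)\gamma_1^4/4,
\]
which gives $\lambda_1\le\rho^2\gamma_1^2$.

By \eqref{eq:retract}, the Jacobian of $\pi\circ p_\tau$ has norm at most
$(1-\tau)\rho\gamma_1$ on $\cS$. Approximating this map in $\cF$ and letting
$\tau\to0$ gives $\inf_{\cF_{\rho\gamma_1}}\Rn\le\Rn(\pi)$.

\textbf{Attainment (construction).}
Let $A=\{\pm1\}\times\{\pm\sqrt\kappa\}^{m-1}$ and
$\cL(z,a)=\log(1+e^{-a^\top z})$. With $\varsigma(t)=1/(1+e^{-t})$, we have
$w(z,a)=-c_aa$, where $c_a=\varsigma(-a^\top z)$. From each pair $\pm a$,
select a member with $c_a\ge\frac12$. Give the selected members weights
proportional to $c_a^{-2}$. Then $\Sigma_z=c\diag(1,\kappa,\dots,\kappa)$
with $c\ge\frac14$, so the loss is $(\kappa,\frac12)$-spread.

Let $B\in\R^{m\times d}$ be diagonal, with $r$ diagonal entries
$\gamma\rho,\gamma/\sqrt2,\dots,\gamma/\sqrt2$. Draw $s$ uniformly from $X$,
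and let
\[
\Pr(a\mid s)=2\varsigma(a^\top Bs)/|A|.
\]
These probabilities are positive, and they sum to $1$ because $A=-A$. The
conditional risk is strictly convex in $z$ and coercive uniformly in $s$.
Its gradient at $z=Bs$ is
\[
-\frac2{|A|}\sum_{a\in A}\varsigma(a^\top Bs)\,\varsigma(-a^\top Bs)\,a=0.
\]
So $\pi^*(s)=Bs$ is the unique optimal action at each $s\in X$.

\textbf{Attainment (prices).}
For $M=BB^\top$ and every $a\in A$,
\[
\|Ma\|^2-\gamma^2a^\top Ma
=\gamma^4\big(\rho^2(\rho^2-1)-\kappa(r-1)/4\big)=0.
\]
Thus $H(z,M)=0<\gamma\eo$ for all $z$. All sufficiently good approximations
of $\pi^*$ in $\cF$ lie in $\Fun(\gamma)$, so $\Tad(\gamma)=0$.

Suppose $\cT(\Gamma)=0$. A minimizing sequence in $\cF_\Gamma$ is
$\Gamma$-Lipschitz on $X$, and is uniformly bounded there by coercivity. By
the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a
$\Gamma$-Lipschitz map of optimal risk. That map equals $\pi^*$ on $X$, so
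$\Gamma\ge\|B\|=\rho\gamma$.
\end{proof}

\section{Discussion and Limitations}

\textbf{Length of the Inner Loop.}
Under full support, constraining the first ascent direction has the same
price as constraining the whole trajectory. This concerns the hard
constraint on the population. We do not analyze the penalized training
objective of \cite{my}.

\textbf{Role of Full Support.}
The lower bounds on $\Tad$ need a coverage hypothesis. If $\cD$ has finitely
many states and $\cF=C^1(\R^d,\R^m)$, any choice of actions is realized by a
policy that is constant near each state. Ascent then never moves, and
$\Tad(\gamma)=0$.

\textbf{Curvature and Model Size.}
The approximating policies in Theorem~\ref{thm:exact} oscillate at fine
scales, and we give no bound on their width or curvature. They are
admissible for every step size, but the stability condition of
\cite[Theorem~3]{my} may require a very small one. We do not strengthen that
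stability result. The extremal policy in Theorem~\ref{thm:sharp} is linear,
so the fourth-root gain does not itself require curvature.

\textbf{More Actions than States.}
The formula for the price holds in all dimensions. For $d<m$, we do not
identify the uniform closure of $\Fad(\gamma)$.

\section{Related Work}

\textbf{Trajectory-aligned constraints.}
The closest work is \cite{my}. The class $\Fad$, the inclusion
$\cF_\gamma\subseteq\Fad(\gamma)$ and the weak ordering of prices are due to
it. Its strictness argument prescribes a Jacobian while holding the ascent
directions fixed, and Section~\ref{sec:counter} shows that further
hypotheses are needed. We know of no earlier strict or exact comparison of
the two prices.

\textbf{Lipschitz and Jacobian control.}
Krishnan, Al Makdah and Pasqualetti \cite{krishnan} characterize risk
minimizers under a global Lipschitz constraint, and Anil, Lucas and Grosse
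\cite{anil} study the expressivity of Lipschitz networks. Penalties on the
Jacobian \cite{jakubovitz} and on the input gradient of the loss
\cite{finlay} are established defenses. Proposition~\ref{prop:cert} ends
with the standard gradient-based certificate. Roth, Kilcher and Hofmann
\cite{roth} relate adversarial training to power iteration and operator norm
regularization. In that view, $\cK(z)$ constrains one power step started at
a loss gradient, and Theorem~\ref{thm:sharp} determines how much of the
operator norm such steps can miss.

\textbf{Convex integration.}
The geometric ideas behind our approximation are classical. Corrugations
come from Nash \cite{nash} and Kuiper \cite{kuiper}. Folding and the
relaxation of differential inclusions are developed by Gromov \cite{gromov}
and by Dacorogna and Marcellini \cite{dm}. Lemma~\ref{lem:flat} is a smooth,
finite-stage relative of the quasiconformal snowflake constructions of
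Bishop \cite{bishop} and of David and Toro \cite{dt}. Folding alone produces
Lipschitz maps that satisfy a constraint almost everywhere.
Lemma~\ref{lem:approx} combines these ideas to obtain $C^1$ maps that
satisfy it at every point an adversary might visit.

\section{Conclusion}

For expressive policies and compact data with full support, the Price of
Robustness of the adversarially-aligned constraint equals that of an
explicit pointwise relaxation. For standard convex losses it is strictly
below the global price whenever the latter is positive, and the gain is
achieved by policies with essentially the same robustness certificate. With
well-conditioned loss gradients, the gain in budget can reach the order of
the fourth root of the dimension and cannot exceed it. How much of the
relaxed class remains reachable under a fixed curvature or width budget is
an open question.

\end{document}
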